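# On the Best Shared Component in Multiplicative Multitask Feature Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Multiplicative multitask feature learning writes the parameters of each task as the product of a shared vector and a task-specific vector. Its variants regularize the two factors differently, and which variant does best depends on how the tasks share features. We show that a single alternating algorithm competes with every choice of the shared vector on every sharing pattern. For independent Gaussian designs, it needs only $1+O(\eta)$ times the sample size of weighted $\ell_1$ minimization with the best shared weights, for any fixed $\eta>0$. It recovers all but a few tasks, exactly without noise and stably with noise. The number of exceptions depends neither on the number of tasks nor on the magnitudes of the coefficients. A converse shows that, when sample size and dimension are proportional, no rule for choosing the shared vector does appreciably better. Each existing formulation, and the additive dirty model, can need arbitrarily many times more samples. The main step is to prove that the dual solution of a failed fit separates the current weights from the optimal ones.

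## 1 Introduction

Multitask feature learning (MTFL) uses related tasks to find the relevant features from fewer examples per task. The benefit of joint regularization is well understood when all tasks use the same features [17]. When they share only some features, joint regularization can be worse than learning each task alone [20].

Two kinds of decomposition address partial sharing. Additive methods such as the dirty model split the parameter matrix into a row-sparse part and an entrywise sparse part, and sharp thresholds are known for two tasks [12]. Multiplicative methods write the parameters of task $t$ as $\mathrm{diag}(c)\beta_t$ with a shared vector $c$ [6, 18]. Wang, Bi, Yu and Sun [22] placed the latter in a family indexed by two exponents $(p,k)$ and derived an alternating algorithm with a closed-form update of $c$. Different members won on different sharing patterns in their experiments, and they suggested that none is best in general. Their work leaves open how few examples the multiplicative model needs on a given pattern, and whether one efficient method can attain that number without knowing the pattern.

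Earlier results answer parts of this question. With $c$ fixed and $p=1$, each task solves a weighted $\ell_1$ problem. Its threshold is known [1, 9], as are the best weights when the distribution of the supports is given [8, 21]. For full sharing, message passing with James–Stein shrinkage approaches the oracle threshold [10], and the best shared quadratic regularizer can be learned in a random effects model [2]. For partial sharing, the sparse group lasso [7] and $\ell_0$ methods [5] have guarantees up to constant or logarithmic factors. Reweighted least squares has exact asymptotics when every iteration uses fresh data [13]. Lifelong learning algorithms bound the number of tasks on which the current representation fails, but they draw more examples to solve those tasks and learn from the solutions [3].

In this paper, we learn $c$ from the failed fits themselves. We give a new closed-form update that matches the best $c$ for arbitrary deterministic tasks, including the leading constant of the sample size (Theorem 1). We then prove that this benchmark limits every multiplicative method (Theorem 2), and that the existing formulations can miss it by any factor (Theorem 3). To our knowledge, the optimal weighted $\ell_1$ threshold has not previously been attained for unknown sharing patterns with unrestricted coefficients.

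## 2 The Multiplicative Model and the Proposed Update

There are $T$ tasks and $d$ features. Task $t$ has a deterministic parameter $\alpha_t\in\mathbb R^d$ with support $S_t$, and data
$$y_t=X_t\alpha_t+\sigma\xi_t .$$
All entries of the $X_t\in\mathbb R^{n\times d}$ and $\xi_t\in\mathbb R^n$ are independent standard normal variables, and $\sigma\ge0$ is known. The matrix $A=[\alpha_1,\dots,\alpha_T]$ has rows $\alpha^j$. Unmarked norms are Euclidean.

The formulations of [22] add $\gamma_1\sum_t\|\beta_t\|_p^p+\gamma_2\|c\|_k^k$ to the loss, with $c\ge0$. We consider $p\ge1$ and the limit of vanishing penalties, which is the relevant one for exact recovery. For fixed $c$, each task then solves
$$\min_\beta\|\beta\|_p\quad\text{subject to}\quad X_t\,\mathrm{diag}(c)\beta=y_t. \tag{1}$$
We say that $c$ *recovers* task $t$ if $\alpha_t=\mathrm{diag}(c)\beta$ for a minimizer $\beta$. For fixed $A$, the penalty is minimized by
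$$c_j\propto\|\alpha^j\|_p^{p/(p+k)}. \tag{2}$$
The algorithm of [22] alternates between these two steps.

Let $\xi\sim N(0,1)$ and $r(\theta)=\mathbb E(|\xi|-\theta)_+^2$. This function is convex, decreasing and 2-Lipschitz, and
$$(1-\theta)_+^2\le r(\theta)\le e^{-\theta^2/2}. \tag{3}$$
With entrywise division and $r(\infty)=0$, define
$$R(S,\theta)=\sum_{j\in S}(1+\theta_j^2)+\sum_{j\notin S}r(\theta_j),\qquad D(S,c)=\inf_{\kappa>0}R(S,\kappa/c).$$
The number $D(S,c)$ is the usual formula for the sample threshold of (1) with $p=1$ [1, 8]. An oracle that knows all the supports would choose $c$ to minimize $\max_tD(S_t,c)$. This is our benchmark.

We keep step (1) with $p=1$ and replace (2). Let $x_j$ be the columns of $X_t$, and let $v$ solve the dual problem $\max\{y_t^\top v:\ c_j|x_j^\top v|\le1\ \text{for all }j\}$. The *score* of feature $j$ is
$$g_j=c_j\left(\frac{(x_j^\top v)^2}{\|v\|^2}-\mathbf 1\{\beta_j=0\}\right). \tag{4}$$
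Algorithm 1 in Section 5 starts from a constant $c$ and solves one linear program per task. It checks each fit on $\lceil\eta n\rceil$ further examples of that task. If the check fails, it raises $c_j$ where $g_j>0$ and lowers it where $g_j<0$.

## 3 Theoretical Analysis

Fix $\eta\in(0,1/2)$. Unless stated otherwise, $C$ denotes a sufficiently large constant that depends only on $\eta$.

**Theorem 1.** *Let $n\le(1-\eta)d$. Suppose that some $c^\circ\ge0$ satisfies $D(S_t,c^\circ)<(1-\eta)n$ for all but $F$ tasks. Call the tasks that satisfy this inequality regular, let $U$ be the union of their supports, and put*
$$N=\max(n,|U|),\quad L=1+\log(d/n),\quad V=(1+F)NL,\quad W=\min(V,d).$$
*Assume that*
$$n^2\ge C\,WL^4\log(dT). \tag{5}$$
*Then, with probability at least $1-1/d$, Algorithm 1 returns estimates with*
$$\|\hat\alpha_t-\alpha_t\|^2\le C\sigma^2$$
*for all but at most $C\,VWL^4/n^2$ tasks.*

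The algorithm does not know $c^\circ$, $U$ or $F$. When $F=0$, the number of exceptions is at most $C(N/n)^2L^6$, so irrelevant features enter only through a logarithm. When $n\ge\eta d$, it is at most $C(1+F)$. The theorem follows from three lemmas, proved in Sections 4 and 5.

The next result shows that the benchmark cannot be beaten by choosing $c$ after seeing the data.

**Theorem 2.** *Let $\sigma=0$, $p\ge1$, $d\ge C$ and $\log T\le d/C$. There is an integer $E=E(\eta)$ such that, with probability at least $1-e^{-d}$, no $c\ge0$ recovers $E$ tasks that have $D(S_t,c)\ge n+\eta d$. If $p>1$, then almost surely no $c$ with at least $n+\eta d$ nonzero entries recovers $E$ nonzero tasks.*

**Proof.** A recovered task has $D(S_t,c)\le|\mathrm{supp}\,c|\le d$, and a zero task has $D=0$. We may therefore assume $n+\eta d\le d$. For $p>1$ it suffices to prove the last claim.

*The case $p>1$.* Fix the support $I$ of $c$, with $|I|\ge n+\eta d$. If $c$ recovers a nonzero task, then the nonzero vector
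$$\big(\mathrm{sign}(\alpha_{jt})|\alpha_{jt}|^{p-1}c_j^{-p}\big)_{j\in I}$$
lies in the row space of $X_t$ restricted to $I$. For a given $c$, this condition has codimension $|I|-n\ge\eta d$ in the Grassmannian. The vector depends smoothly on the at most $d$ parameters $c_I$. If $E\eta>1$, the $E$-tuples of row spaces that satisfy the condition for some $c$ therefore form a null set.

*The case $p=1$.* If $c$ recovers a nonzero task with support $S$, linear programming duality gives a scale $\kappa_t>0$ and a vector $w$ in the row space of $X_t$ such that, with $\theta=\kappa_t/c$,
$$\|w\|^2=d,\qquad w_j=\theta_j\,\mathrm{sign}(\alpha_{jt})\ \ (j\in S),\qquad |w_j|\le\theta_j\ \ (j\notin S). \tag{6}$$
Let $1/\delta$ be a large integer. Round each $\theta_j$ up to a value $\bar\theta_j$ in $\{\delta,2\delta,\dots,1/\delta,\infty\}$, a set with $J=\delta^{-2}+1$ elements. For a fixed task and a fixed $\bar\theta$, let $\mathcal W$ consist of all $w$ satisfying (6) for some $\theta$ that rounds to $\bar\theta$ and has $D(S,1/\theta)\ge n+\eta d$.

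We bound the Gaussian width of $\mathcal W$ when it is nonempty. Put $a=\sqrt{1-n/d}\ge\sqrt\eta$ and let $\Xi\sim N(0,I_d)$. For $w\in\mathcal W$,
$$2a\langle\Xi,w\rangle=a^2d+\|\Xi\|^2-\|\Xi-aw\|^2,$$
$$\|\Xi-aw\|^2\ge\|\Xi_S\|^2+a^2\|\theta_S\|^2-2a\langle\Xi_S,w_S\rangle+\sum_{j\notin S}(|\Xi_j|-a\bar\theta_j)_+^2 .$$
Since $R(S,a\theta)\ge n+\eta d$, we also have
$$|S|+a^2\|\theta_S\|^2+\sum_{j\notin S}r(a\bar\theta_j)\ge n+\eta d-\big(2\delta+r(a/\delta)\big)d .$$
At most $\delta^2d$ coordinates of $S$ have $\bar\theta_j=\infty$. On the rest of $S$, each $w_j$ is within $\delta$ of a fixed value. Hence $\mathbb E\sup_{\mathcal W}\langle\Xi_S,w_S\rangle\le2\delta d$. For a small $\delta=\delta(\eta)$, these bounds give
$$\mathbb E\sup_{w\in\mathcal W}\langle\Xi,w/\sqrt d\rangle\le\sqrt{d-n}-\eta\sqrt d/4 .$$

The row space of $X_t$ is distributed as the kernel of a $(d-n)\times d$ Gaussian matrix $Y$. Gordon's inequality [11] states that, over any subset of the unit sphere, $\mathbb E\inf\|Yw\|$ is at least $\sqrt{d-n}-1$ minus the Gaussian width of the subset. By Gaussian concentration, the row space meets $\mathcal W$ with probability at most $e^{-\eta^2d/50}$.

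Now fix $E$ tasks. The rows of the rounded array $(\kappa_t/c_j)_{j,t}$ form a chain in the product order on $\{1,\dots,J\}^E$. There are at most $E^{EJ}$ maximal chains, each with at most $EJ$ elements. Since the tasks have independent designs, the probability in question is at most
$$T^E\,E^{EJ}(EJ)^d\,e^{-E\eta^2d/50}.$$
This is at most $e^{-d}$ if first $E$ and then $C$ are large enough. ∎

**Corollary 1.** *Let $\sigma=0$, $n\le(1-4\eta)d$, $d\ge C$ and $\log T\le d/C$. Suppose that, for some $p\ge1$, some rule for choosing $c$ from the data recovers all but $F$ tasks from $n$ examples per task, with probability greater than $e^{-d}$. Then, with probability at least $1-1/d$, Algorithm 1 recovers all but $C(1+F)$ tasks from at most $n+4\eta d$ examples per task.*

**Proof.** By Theorem 2, some $c$ has $D(S_t,c)<n+\eta d$ for all but $F+E$ tasks. Apply Theorem 1 with $n+\lceil2\eta d\rceil$ in place of $n$. ∎

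The corollary covers the global minimizers of all the formulations $(p,k)$ with $p\ge1$, whatever their computational cost.

## 4 Probabilistic Interpretation of a Failed Fit

Fix one task, let $p=1$, and write $\lambda_j=1/c_j\in(0,\infty)$. The estimate $\hat\alpha=\mathrm{diag}(c)\beta$ minimizes $\sum_j\lambda_j|\hat\alpha_j|$ subject to $X\hat\alpha=y$. We treat the noise as a column $x_0$, with $\alpha_0=\sigma$, $\hat\alpha_0=0$ and $\lambda_0=\infty$. Put $h=(\hat\alpha_j-\alpha_j)_{j=0}^d$, so that $\sum_{j=0}^dh_jx_j=0$.

Almost surely, every extreme point of the solution set has the form $\hat\alpha_B=X_B^{-1}y$ for a set $B\subset\{1,\dots,d\}$ of size $n$. Write $B^c=\{0,\dots,d\}\setminus B$. If $\alpha_{B^c}=0$, this point is $\alpha$. Otherwise $X_B^{-1}y$ has a density and so has no zero entry. Optimality then forces $X_B^\top v=b$, where $b_j=\lambda_j\,\mathrm{sign}(\hat\alpha_j)$. There are finitely many pairs $(B,b)$, so the dual constraints outside $B$ are almost surely strict, and the solution is unique.

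Call this second case a *miss*, and denote the event by $\mathcal M$. Outside $\mathcal M$ we have $\hat\alpha=\alpha$. On $\mathcal M$, put
$$\kappa=1/\|v\|,\qquad \theta_j=\kappa\lambda_j,\qquad u_j=\kappa\,x_j^\top v\qquad(0\le j\le d).$$

We show that a miss behaves like soft thresholding in independent Gaussian noise. Such descriptions are known for the Lasso under conditions on the signal and the noise [4, 19]. We need one that is uniform over all signals and weights. We obtain it by summing over bases, in the spirit of the face counts in [9].

Write $[x]_\theta$ for the projection of $x$ onto $[-\theta,\theta]$. For $\mathcal B\subset\mathbb R^{d+1}$, let $\mathcal B^H$ be the set of points that agree with a point of $\mathcal B$ outside one coordinate $i\ge1$, with both $i$-th coordinates in $[-H,H]$.

**Lemma 1.** *Let $2\le n<d$, with $d$ larger than an absolute constant. On an enlarged probability space there is a random $\omega>0$ such that, on $\mathcal M$, the vector $Z=u+\omega h$ satisfies*
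$$u_j=[Z_j+\omega\alpha_j]_{\theta_j},\qquad \hat\alpha_j\ne0\iff|Z_j+\omega\alpha_j|>\theta_j,\qquad \sum_{j=0}^d(Z_j-u_j)u_j=0. \tag{7}$$
*Moreover, for every $H\ge1$ and every measurable family of sets $\mathcal B_{\kappa,\omega}$,*
$$\mathbb P(\mathcal M,\ Z\in\mathcal B_{\kappa,\omega})\le e^{-d}+d^{10}\Big(e^{-H^2/2}+\sup_{\kappa',\omega'>0}\mathbb P(\Xi\in\mathcal B^H_{\kappa',\omega'})\Big), \tag{8}$$
*where $\Xi\sim N(0,I_{d+1})$.*

**Proof.** For any $\omega>0$ we have $Z+\omega\alpha=u+\omega\hat\alpha$ and $\langle h,u\rangle=0$. Thus (7) follows from the optimality conditions.

*The law for one basis.* Fix $(B,b)$ with $\alpha_{B^c}\ne0$. Define $v,\kappa,u,h$ by the formulas above, whether or not this pair is optimal. Choose an orthonormal basis of $\mathbb R^B$ that starts with $b/\|b\|$. In this basis, $X_B$ has independent Gaussian columns $q_1,\dots,q_n$, and we write $h_B=(h_\parallel,h')$.

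The unit vector $\kappa v$ is normal to $q_2,\dots,q_n$. It follows that $\rho=\kappa\|b\|=q_1^\top\kappa v$ is distributed as $|\xi|$, and that $u_{B^c}$ is an independent standard normal vector.

Project $\sum_jh_jx_j=0$ onto $v$ and onto $v^\perp$. The first projection gives
$$h_\parallel=\langle\alpha_{B^c},u_{B^c}\rangle/\rho .$$
The second shows that, given $\rho$, $u_{B^c}$ and $Q=[q_2,\dots,q_n]$,
$$h'\sim N\big(0,\,m^2(Q^\top Q)^{-1}\big),\qquad m^2=\|\alpha_{B^c}\|^2+h_\parallel^2 .$$
The matrix $Q^\top Q$ is Wishart of order $n-1$ with $n$ degrees of freedom. By the standard representation of the multivariate $t$ law, $h'/m$ is distributed as a standard normal vector divided by an independent $\chi_2$ variable. We can therefore define $\omega$ so that
$$\rho,\qquad u_{B^c},\qquad \omega h'\sim N(0,I_{n-1}),\qquad m\omega\sim\chi_2$$
are independent. On $\mathcal M$ we use the $\omega$ of the optimal pair.

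The $\chi_2$ density is $te^{-t^2/2}$. Since $\langle h,u\rangle=0$,
$$\rho^2+\|u_{B^c}\|^2+\|\omega h'\|^2+(m\omega)^2=\|u\|^2+\omega^2\|h\|^2=\|Z\|^2 .$$
With $\varphi_{d+1}$ the standard normal density, the joint law is therefore
$$2\rho\,(m\omega)^2\,\varphi_{d+1}(Z)\,\frac{d\kappa}{\kappa}\,\frac{d\omega}{\omega}\,du_{B^c}\,d(\omega h'). \tag{9}$$

*Truncation.* There are at most $3^d$ pairs $(B,b)$. Outside an event of probability $e^{-d}$, all of them have $\rho,m\omega\in[e^{-3d},d]$ and $\|u_{B^c}\|\le d$. In that case $1\le m/\|\alpha_{B^c}\|\le2de^{3d}$. Also, $\|\alpha_{B^c}\|$ is within a factor $\sqrt{d+1}$ of some $|\alpha_j|$, and $\|b\|$ is within a factor $\sqrt n$ of some $\lambda_j$. Hence $\log\omega$ and $\log\kappa$ each lie in a deterministic set of Lebesgue measure $O(d^2)$.

*Summation over bases.* Fix $\kappa$ and $\omega$. We have $Z_{B^c}=u_{B^c}-\omega\alpha_{B^c}$. Given $Z_{B^c}$, the vector $Z_B$ ranges over a hyperplane with normal $b$, and $d(\omega h')$ is its surface measure. Let $i\in B$ maximize $\lambda_i$, and parametrize by the coordinates $Z_{-i}$ other than $i$. Then
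$$du_{B^c}\,d(\omega h')=\frac{\|b\|}{\lambda_i}\,dZ_{-i}\le\sqrt n\,dZ_{-i}.$$
If $(B,b)$ is optimal, (7) determines it from $(\kappa,\omega,i,Z_{-i})$, up to the sign of $b_i$. Thus at most two pairs contribute at each such point, and each pair determines $Z_i$.

Where $|Z_i|>H$, the $i$-th factor of $\varphi_{d+1}$ is at most $e^{-H^2/2}$. Where $|Z_i|\le H$ and $Z\in\mathcal B_{\kappa,\omega}$, the vector $Z_{-i}$ lies in a set of Gaussian measure at most $2\,\mathbb P(\Xi\in\mathcal B^H_{\kappa,\omega})$. Finally, $\rho(m\omega)^2\le d^3$. Summing (9) over $i$ and integrating over $\kappa$ and $\omega$ gives a factor $O(d^{8.5})$, which proves (8). ∎

We next show that the score points towards every good weight vector. Define $\kappa_0$ by $\mathbb P(|\xi|>\kappa_0)=(1+\eta/2)n/d$, and put
$$\epsilon=\frac\eta{10},\quad \Theta=\sqrt{2\log\frac d{\epsilon n}},\quad \lambda_{\min}=\frac{\epsilon^2}\Theta,\quad \Gamma=\frac{\Theta^4}{\epsilon^4},\quad \mu=\frac{\eta\epsilon\kappa_0}{32\,\Theta}. \tag{10}$$
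Since $n\le(1-\eta)d$, we have $\sqrt L/C\le\kappa_0\le\Theta\le C\sqrt L$. Hence $\mu\ge1/C$ and $\Gamma\le CL^2$. Since $W\ge n$, condition (5) implies $n\ge CL^4\log(dT)$.

**Lemma 2.** *Assume $n\le(1-\eta)d$ and (5). Let $\lambda,\lambda^*\in[\lambda_{\min},1]^d$ be deterministic, with $\|\lambda-\lambda^*\|^2\le7W$. Suppose that $R(S,\kappa^*\lambda^*)\le(1-\eta/2)n$ for some $0<\kappa^*\le\Theta/\epsilon$. With probability at least $1-(dT)^{-2}$, either $\|\hat\alpha-\alpha\|^2\le2\sigma^2/\mu$, or*
$$\|g\|_\infty\le\Gamma\quad\text{and}\quad\langle\lambda-\lambda^*,g\rangle\ge\mu n. \tag{11}$$

**Proof.** It suffices to consider $\mathcal M$. All sums, and the norm $\|\hat\alpha-\alpha\|$, run over $1\le j\le d$.

*A scalar inequality.* For fixed $(\kappa,\omega)$, regard $u_j$ and $g_j$ as functions of $Z_j$ through (7). Taking $Z$ to be standard normal, put
$$f_j=\mathbb P(|Z_j+\omega\alpha_j|>\theta_j),\qquad Q_j=\mathbb Eu_j^2,\qquad G_j=Q_j-(1-f_j).$$
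Stein's identity gives $\mathbb EZ_ju_j=1-f_j$. Therefore
$$\mathbb Eg_j=G_j/\lambda_j,\qquad \mathbb E(Z_j-u_j)u_j=-G_j,\qquad \mathbb E(Z_j-u_j)^2=f_j+G_j. \tag{12}$$
We claim that, for every $\vartheta\ge0$,
$$f_j-G_j+\frac{2\vartheta}{\theta_j}G_j\le\begin{cases}1+\vartheta^2,&j\in S,\\ r(\vartheta),&j\notin S.\end{cases} \tag{13}$$
For $j\in S$, use $f_j-G_j=1-Q_j$ and $G_j\le Q_j\le\theta_j\sqrt{Q_j}$. The left side is then at most $1-Q_j+2\vartheta\sqrt{Q_j}\le1+\vartheta^2$. For $j\notin S$, (12) gives $f_j+G_j=r(\theta_j)$ and $2G_j=\theta_jr'(\theta_j)$. The left side is then the tangent to the convex function $r$ at $\theta_j$, evaluated at $\vartheta$. This proves (13).

*Concentration.* Put $\delta=\mu/3\le\eta/12$. Call $(\kappa,\omega)$ admissible if $|\sum_jf_j-n|\le\delta n$. For all parameters,
$$d\,\mathbb P(|\xi|>\kappa)\le\sum_jf_j\le|S|+d\,e^{-(\kappa\lambda_{\min})^2/2}.$$
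Since $|S|\le(1-\eta/2)n$, admissibility implies $\kappa_0\le\kappa\le\Theta/\lambda_{\min}=\sqrt\Gamma$. It also implies $|g_j|\le\max(\kappa^2,1/\lambda_{\min})\le\Gamma$.

We apply Lemma 1 with $H^2=\delta n/16$. For inadmissible parameters, let $\mathcal B_{\kappa,\omega}$ be the set on which exactly $n$ indices have $|Z_j+\omega\alpha_j|>\theta_j$. On $\mathcal B^H_{\kappa,\omega}$ this count is within 1 of $n$. By Chernoff's bound, this event has Gaussian probability at most $2e^{-n/C}$.

For admissible parameters, let $\mathcal B_{\kappa,\omega}$ be the set on which $Z_0^2>\delta n$, or on which one of
$$\sum_j(Z_j-u_j)u_j,\qquad \sum_j(Z_j-u_j)^2,\qquad \sum_j(\lambda_j-\lambda_j^*)g_j \tag{14}$$
differs from its mean by more than $\delta n$. Changing one coordinate within $[-H,H]$ changes each sum by at most $\delta n/2$. It therefore suffices to bound Gaussian deviations of size $\delta n/2$.

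Consider the first two sums. A term with $j\in S$ is at most $(|Z_j|+\kappa)^2$ in absolute value. A term with $j\notin S$ vanishes unless $|Z_j|>\theta_j$, and given this event, $|Z_j|-\theta_j$ is stochastically smaller than $|\xi|$. Since $|S|+\sum_jf_j\le3n$, the $q$-th absolute moments of the terms add up to at most $3n\,q!\,(C\Gamma)^q$. Bernstein's inequality bounds the deviation probability by $2e^{-n/(C\Gamma^2)}$. For the third sum, Hoeffding's inequality gives $2e^{-n^2/(CW\Gamma^2)}$. Also, $\mathbb P(\xi^2>\delta n)\le e^{-\delta n/2}$.

On $\mathcal M$ exactly $n$ coordinates of $\hat\alpha$ are nonzero. By (8) and (5), the following therefore hold on $\mathcal M$, outside an event of probability $(dT)^{-2}$: the realized $(\kappa,\omega)$ is admissible, $Z_0^2\le\delta n$, and each sum in (14) is within $\delta n$ of the mean given by (12).

*Separation.* Put $x=\omega\sigma$. The last identity in (7) says that the first sum in (14) equals $x(x+Z_0)$. Hence
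$$-2x^2-2\delta n\le\sum_jG_j\le2\delta n. \tag{15}$$
Sum (13) with $\vartheta=\kappa^*\lambda_j^*$ to obtain
$$\frac{2\kappa^*}{\kappa}\sum_j\frac{\lambda_j^*}{\lambda_j}G_j\le\Big(1-\frac\eta2\Big)n-(1-\delta)n+2\delta n\le-\frac{\eta n}4 .$$
Since $\kappa/\kappa^*\ge\epsilon\kappa_0/\Theta$, this gives $\sum_j\lambda_j^*G_j/\lambda_j\le-4\mu n$. Together with (15),
$$\langle\lambda-\lambda^*,g\rangle\ge4\mu n-2x^2-3\delta n=3\mu n-2x^2 .$$
If $x^2\le\mu n$, this proves (11). Otherwise, the second sum in (14) gives
$$\omega^2\|\hat\alpha-\alpha\|^2\le\sum_j(f_j+G_j)+\delta n\le2n,$$
so $\|\hat\alpha-\alpha\|^2\le2n\sigma^2/x^2\le2\sigma^2/\mu$. ∎

## 5 Optimization Algorithm

By Lemma 2, a poor fit yields a hyperplane that separates the current weights from the good ones, although the task itself remains unsolved. We use this hyperplane in the multiplicative update of Winnow and of the unnormalized exponentiated gradient method [15, 14]. The relative entropy argument below comes from those works.

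> **Algorithm 1. Alternating optimization with dual scores**
>
> **Input:** the tasks, $\sigma$, $\eta$, and the constants (10).
>
> **Initialize:** $z_j=n/d$ for all $j$.
>
> **For** $t=1,\dots,T$:
>
> 1. Set $c_j=1/(1-z_j)$. Solve (1) with $p=1$ and output $\hat\alpha_t=\mathrm{diag}(c)\beta_t$.
> 2. Compute the mean squared error of $\hat\alpha_t$ on $\lceil\eta n\rceil$ further examples of task $t$. If it is at most $2(1+2/\mu)\sigma^2$, go to the next task.
> 3. Otherwise compute the scores (4), truncate them to $[-\Gamma,\Gamma]$, and set
> $$z_j\leftarrow\min\{z_je^{\nu g_j},\,1-\lambda_{\min}\},\qquad \nu=\frac{\mu n}{2\Gamma^2\max(n,\|z\|_1)}.$$

The oracle vector $c^\circ$ may have entries of very different sizes, and each task may use it at a different scale. The last lemma brings it into the range of the algorithm.

**Lemma 3.** *Under the hypotheses of Theorem 1, there is $\lambda^*\in[\lambda_{\min},1]^d$, equal to 1 outside $U$, such that every regular task has $R(S_t,\kappa_t^*\lambda^*)\le(1-\eta/2)n$ for some $0<\kappa_t^*\le\Theta/\epsilon$.*

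**Proof.** We may assume that a regular task exists. Let $\ell=1/c^\circ$, and choose for each regular task a scale $k_t$ with $R(S_t,k_t\ell)\le(1-\eta)n$. Rescale $\ell$ so that $\min_tk_t=1$. Since $r\le1$, this gives $\sum_{j=1}^dr(\ell_j)\le(1-\eta)n$.

If $k_t>1/\epsilon$, then $\sum_{j\in S_t}\ell_j^2\le\epsilon^2n$ and $|S_t|\le n$. By (3),
$$R(S_t,\ell)\le\sum_{j=1}^dr(\ell_j)+\sum_{j\in S_t}(2\ell_j+\ell_j^2)\le(1-\eta+3\epsilon)n .$$
Replace each such $k_t$ by 1, so that all scales lie in $[1,1/\epsilon]$.

Next replace $\ell_j$ by $\min(\ell_j,\Theta)$ on $U$ and by $\Theta$ outside $U$. This increases $R(S_t,k_t\ell)$ by at most $d\,r(\Theta)\le\epsilon n$. Then raise every entry below $\epsilon^2$ to $\epsilon^2$, which adds at most $\epsilon^2n$. The result is at most $(1-\eta+5\epsilon)n=(1-\eta/2)n$. Take $\lambda^*=\ell/\Theta$ and $\kappa_t^*=k_t\Theta$. ∎

**Proof of Theorem 1.** The algorithm uses the weights $\lambda=1-z$. Put $z^*=1-\lambda^*$, so that $\|z^*\|_1\le N\le W$, and define
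$$\Phi(z)=\sum_j\Big(z_j^*\log\frac{z_j^*}{z_j}-z_j^*+z_j\Big)\ge0 .$$
Initially $\Phi\le NL$. Each summand is at least $z_j/2-z_j^*$, so
$$\|z\|_1\le2\Phi(z)+2N. \tag{16}$$
Capping $z_j$ at $1-\lambda_{\min}$ does not increase $\Phi$. Since $\nu\Gamma\le1$, an update changes $\Phi$ by
$$\Delta\Phi\le-\nu\langle z^*,g\rangle+\sum_jz_j(e^{\nu g_j}-1)\le-\nu\langle\lambda-\lambda^*,g\rangle+\nu^2\Gamma^2\|z\|_1 .$$
The middle expression is always at most $N+n\le2N$. If (11) holds, the last expression gives
$$\Delta\Phi\le-\frac{\mu^2n^2}{4\Gamma^2\max(n,\|z\|_1)}. \tag{17}$$

Except with probability $2Te^{-\eta n/11}$, every error computed in step 2 is within a factor 2 of $\|\hat\alpha_t-\alpha_t\|^2+\sigma^2$. On this event, a task that passes the check has $\|\hat\alpha_t-\alpha_t\|^2\le C\sigma^2$. A task that causes an update has $\|\hat\alpha_t-\alpha_t\|^2>2\sigma^2/\mu$.

Suppose that (11) has held at every update on a regular task before task $t$. Then $\Phi\le NL+2NF\le2V$. By (16) and $\|z\|_1\le d$,
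$$\|z\|_1\le6W,\qquad \|\lambda-\lambda^*\|^2\le\|z\|_1+\|z^*\|_1\le7W .$$
The current weights are independent of the data of task $t$. If that task is regular, Lemma 2 therefore applies conditionally on the past.

A union bound over the first violation shows that, with probability at least $1-1/d$, every check is accurate and every update on a regular task satisfies (11). Each such update lowers $\Phi$ by at least $\mu^2n^2/(24\Gamma^2W)$. The initial value of $\Phi$ and all its increases add up to at most $2V$. The number of updates is thus at most
$$F+\frac{48\,\Gamma^2VW}{\mu^2n^2}\le\frac{C\,VWL^4}{n^2}.$$
All other tasks pass the check. ∎

## 6 Two Sharing Patterns

**1. Common, partly shared and irrelevant features.** Let
$$M(\pi)=\inf_{\theta>0}\{\pi(1+\theta^2)+(1-\pi)r(\theta)\}$$
be the Donoho–Tanner curve. It satisfies $M(0)=0$, $M(1)=1$ and, by (3), $M(\pi)\le2\pi\log(e/\pi)$. Suppose that the features form blocks of sizes $d_b$, and that each task uses at most $s_b$ features of block $b$. Weights that are constant on blocks give
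$$\inf_c\max_tD(S_t,c)\le\sum_bd_b\,M(s_b/d_b). \tag{18}$$
The right side is the optimal weighted threshold when the blocks and their sparsities are known [21]. Under (5), Algorithm 1 comes within a factor $1+O(\eta)$ of it without knowing either.

For $s$ features shared by all tasks, as in the data set D1 of [22], the bound is $s$. The staircase D2 has $s_0$ common features and a pool of $d_1$ further features, of which each task uses at most $s_1$. There the bound is $s_0+d_1M(s_1/d_1)$. Irrelevant features contribute nothing in either case.

**2. Two staircases of different lengths.** Rule (2) makes $c_j$ a power of the total weight of feature $j$, which can penalize rare features too heavily. We also compare with the dirty model. In the noiseless limit it minimizes $\sum_j(\|P^j\|_1+\varrho\|Q^j\|_\infty)$ over all matrices $P+Q$ that fit the data. For $\varrho\ge T$ it reduces to single task $\ell_1$ minimization.

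**Theorem 3.** *Let $\sigma=0$, and fix $k_0>0$ and $\Lambda>1$. There is $C=C(k_0,\Lambda)$ with the following property. For arbitrarily large fixed $T$, there are matrices $A$ with entries in $\{0,\pm1\}$ and sample sizes $n$ such that, with probability tending to one as $d\to\infty$:*

1. *Algorithm 1 recovers all but $C$ tasks from at most $n/\Lambda$ examples per task.*
2. *For any given $p\ge1$ and $0<k\le k_0$, with $n$ examples per task, $A$ is not a fixed point of (1)–(2). In particular, it does not minimize the formulation $(p,k)$.*
3. *With $n$ examples per task, $A$ does not minimize the dirty model for any $\varrho>0$.*

**Proof.** Let $K$ be a large multiple of 4 and $K'=\lceil K^{(3+k_0)/2}\rceil$. Block I has $K$ groups of $s$ features, and block II has $K'$ such groups. Each task uses one group from each block, and all pairs of groups occur equally often. Put $n=Ks/4$. Add irrelevant features so that $d/n$ is a constant with $\log(d/n)\ge K^2$, and let $s\to\infty$.

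*Claim 1.* The bound (18) is at most $2s\log(eK)+2s\log(eK')$. For large $K$ this is less than $n/(4\Lambda)$. Apply Theorem 1 with $\eta=1/4$ and $\lfloor n/(2\Lambda)\rfloor$ training examples.

*Claim 2.* For $p=1$, rule (2) makes $1/c_j$ larger on block II than on block I by the factor $(K'/K)^{1/(1+k)}\ge\sqrt K$. By (3),
$$D(S_t,c)\ge(K-1)s\,\inf_\theta\{r(\theta)+\theta^2\}\ge(K-1)s/2 .$$
This exceeds $n$ by a fixed fraction of $d$. For $p>1$, so does the number $(K+K')s$ of nonzero entries of $c$. In both cases Theorem 2 applies once $T\ge E$.

*Claim 3.* We use three standard bounds for Gaussian matrices with $d/n$ large [11, 16]. With probability tending to one, for all $t$ and all $v$,
$$\|X_t^\top v\|_1\ge\frac{d\|v\|}{C_0},\qquad \|X_t^\top v\|_\infty\ge\frac{\sqrt{\log(d/n)}\,\|v\|}{C_0},\qquad \|(X_t^\top v)_{S_t}\|\le3\sqrt n\,\|v\|,$$
where $C_0$ is an absolute constant.

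If $A$ is a minimizer, there are dual vectors $w_t=X_t^\top v_t$ with $|w_{jt}|\le1$ and $\sum_t|w_{jt}|\le\varrho$. For $j$ in block I they also satisfy $\sum_tw_{jt}\alpha_{jt}=\min(T/K,\varrho)$, which is the penalty of that row. The first two bounds give $\sum_t\|v_t\|\le C_0\min(\varrho,T/K)$. Summing over block I and using the third bound,
$$Ks\min(T/K,\varrho)\le3\sqrt{ns}\sum_t\|v_t\|\le\tfrac32C_0\sqrt K\,s\min(T/K,\varrho).$$
This is impossible for large $K$. ∎

Taking $k_0=2$ covers all four formulations tested in [22] with a single pattern.

## 7 Conclusion

For Gaussian designs, the sample size needed by the multiplicative model is governed by the best shared weights for $\ell_1$ minimization. These weights can be matched with one linear program per task, using only the dual solutions of fits that fail. Every fixed pair $(p,k)$ can be far from optimal, which supports the observation in [22]. The score update competes with all of them on every pattern.

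The results have limits. The proofs use independent isotropic Gaussian designs, and a bounded number of tasks may remain unrecovered. The converse concerns exact recovery and is informative when $n$ is proportional to $d$. It applies to the multiplicative model and is not an information-theoretic bound. The constants and logarithmic powers in Theorem 1 are not optimized, and we have not tested the algorithm empirically.
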